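# Sharp Berry-Esseen bounds of a recursive density estimator with delayed data-driven bandwidths under strong mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\{X_i\}$ be stationary and $\alpha$-mixing with $\alpha(n)=O(n^{-\tau})$, $\tau>6$. Suppose that its density is positive and Lipschitz near $x$, and that its bivariate densities are uniformly within a constant of the product density. We study the Wegman-Davies estimator with bandwidths $b_j=\lambda_jj^{-\beta}$, $1/\tau<\beta<1$. The factor $\lambda_j$ lies in a fixed compact subset of $(0,\infty)$ with at least two points, and may be any function of the observations up to time $j-\lceil j^\delta\rceil$, $0<\delta<1$. For regular nonnegative kernels we find the exact order of the worst-case Berry-Esseen error. In particular, asymptotic normality holds for all such sequences and bandwidths if and only if
$$\delta>\min\Big\{\frac{1+\beta}{2\tau},\ \max\Big\{\frac{3\tau+2-\beta(\tau+2)}{2\tau(2\tau+1)},\ \frac{1+\beta}{2\tau+1}\Big\}\Big\}.$$

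*Mathematics Subject Classification.* 62G07, 62G20, 60F05.

*Key words and phrases.* Berry-Esseen bound, lower bound, recursive kernel estimator, data-driven bandwidth, $\alpha$-mixing.

## 1. Introduction

When observations arrive one at a time, it is convenient to estimate their density $f$ without storing them. Wegman and Davies [14] proposed
$$\widehat f_n(x)=\frac1{n\sqrt{b_n}}\sum_{j=1}^n b_j^{-1/2}K\Big(\frac{x-X_j}{b_j}\Big),$$
where $K$ is a kernel and each observation has its own bandwidth $b_j$.

Masry [11] proved asymptotic normality of $\widehat f_n(x)$ for dependent samples. Liu and Niu [9] obtained Berry-Esseen bounds when $\alpha(n)=O(n^{-\tau})$, $\tau>6$, under a boundedness condition on the bivariate densities. Their bound for $\widehat f_n(x)$ contains $(pb_n)^{1/3}+(p/(nb_n^{3/2}))^{1/2}$ with $pb_n^{1/2}\to\infty$, so it is never smaller than $n^{-1/14}$.

For the nonrecursive estimator with bandwidth $h$, Kuffner, Lee and Young [8] assumed bounded joint densities of all orders. They obtained the rate $(nh)^{-1/2}+h\log n$ under exponential mixing, and a slower rate containing $h^{1-2/\tau}$ under polynomial mixing.

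The bandwidths in these results are deterministic, whereas in practice they are chosen from the data (see, for example, [7]). The form of $\widehat f_n$ suggests that the result of [9] might extend to arbitrary choices based on the past, because the weight $b_j^{-1/2}$ makes the variance of each term free of $b_j$ to first order. Luedtke and van der Laan [10] and Hadad et al. [6] use the same principle in sequential inference. For independent data it leads to a martingale. For martingales, Bolthausen [1] showed that a logarithm can be lost in the Berry-Esseen bound; see also [4, 5].

Under mixing there is another obstacle: the past may predict whether $X_j$ will fall near $x$. The bandwidth must therefore react to the data with some delay. We determine how long this delay must be under the dependence assumptions of [9], and the exact worst-case rate for every longer polynomial delay. The critical delay has three regimes and is not monotone in the bandwidth exponent. We know of no earlier Berry-Esseen bound, upper or lower, in this setting.

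The proofs use several known ideas: Bolthausen's smoothing and induction [1], Lindeberg's method for mixing sequences as in Rio [12], splitting of moments at the largest gap [3], a covariance inequality of Dehling and Philipp [2], and an elementary case of the revealment argument of Schramm and Steif [13].

We index stationary sequences by $\mathbb Z$, write $\mathcal F_t=\sigma(X_j,\,j\le t)$, and put
$$\alpha(n)=\sup\{|P(B\cap B')-P(B)P(B')|:\ B\in\mathcal F_0,\ B'\in\sigma(X_j,\,j\ge n)\}.$$

Section 2 contains the assumptions and results. In Section 3 we state four lemmas and deduce the results from them. The lemmas are proved in the Appendix (Section 4).

## 2. Main results

Throughout, $C,c$ are positive constants that may vary between occurrences and do not depend on $n$ or on the bandwidth rule. The standard normal distribution function and density are $\Phi$ and $\varphi$. We use the following assumptions.

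- (A1) $\{X_i\}$ is stationary with $\alpha(n)=O(n^{-\tau})$, $\tau>6$. Its density $f$ is Lipschitz near $x$, and $f(x)>0$.
- (A2) The density of $(X_1,X_{1+k})$ satisfies $\sup_{k\ge1}\sup_{u,v}|f(u,v,k)-f(u)f(v)|<\infty$.
- (A3) $K$ is bounded with bounded support and $\int K=1$. The set $\Lambda\subset(0,\infty)$ is compact, with minimum $a$ and maximum $A$. Either $\Lambda$ is finite, or $K$ is absolutely continuous with a derivative of bounded variation.
- (A4) $h_j=j^{-\beta}$ with $1/\tau<\beta<1$, and $d_j=\lceil j^\delta\rceil$ with $0<\delta<1$.

Condition (A2) is (B2) of [9]. A *rule* is a sequence $\lambda=(\lambda_j)$ in which $\lambda_j$ is a $\Lambda$-valued measurable function of $X_1,\dots,X_{j-d_j}$. It gives the bandwidths $b_j=\lambda_jh_j$. Put $\sigma^2=f(x)\int K^2$ and
$$T_n=\frac1{\sigma\sqrt n}\sum_{j=1}^n b_j^{-1/2}\Big\{K\Big(\frac{x-X_j}{b_j}\Big)-\int K\Big(\frac{x-t}{b_j}\Big)f(t)\,dt\Big\},$$
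$$\Delta_n(\lambda)=\sup_y|P(T_n\le y)-\Phi(y)|,\qquad \Delta_n=\sup_\lambda\Delta_n(\lambda).$$
For a deterministic rule, $T_n=\sigma^{-1}\sqrt{nb_n}\{\widehat f_n(x)-E\widehat f_n(x)\}$, which is the statistic of [9, Corollary 2.1].

Define
$$\Gamma(d,h)=\min\Big\{d^{-\tau},\ \max\big\{\nu,\ (\nu^\tau h^{\tau+1})^{2/(3\tau+2)}\big\}\Big\},\qquad\text{where }\nu=d^{-\tau-1/2},$$
$$\varepsilon_n=(nh_n)^{-1/2},\qquad \eta_n=h_n^{1-2/\tau},\qquad \chi_n=(n/h_n)^{1/2}\,\Gamma(d_n,h_n),$$
$$\rho=\sigma^{-3}f(x)\int K^3,\qquad c_*=\tfrac13\varphi(1)|\rho|\,(a^{-1/2}-A^{-1/2})(1-\max\{\beta,\delta\}).$$
Comparing exponents shows that $\chi_n\to0$ if and only if $\delta>\delta_c$, and that $\chi_n\asymp1$ when $\delta=\delta_c$, where
$$\delta_c=\begin{cases}\dfrac{1+\beta}{2\tau},&\beta\le\frac13,\\[2mm] \dfrac{3\tau+2-\beta(\tau+2)}{2\tau(2\tau+1)},&\frac13\le\beta\le\frac{\tau+2}{3\tau+2},\\[2mm] \dfrac{1+\beta}{2\tau+1},&\beta\ge\frac{\tau+2}{3\tau+2}.\end{cases}$$

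**Theorem 2.1.** *Under* (A1)–(A4),
$$\Delta_n\le C\{c_*\varepsilon_n\log n+\varepsilon_n+\eta_n+\chi_n\}.$$

**Theorem 2.2.** *Assume* (A3), (A4), *$\tau>6$ and $a<A$. Let $K\ge0$ be continuous at $0$ with $K(0)>0$. In each of the following cases there is a sequence satisfying* (A1) *and* (A2), *with uniform marginal density, that has the stated property.*

(a) *If $\delta>\delta_c$, then $\Delta_n\ge c\{\varepsilon_n\log n+\eta_n+\chi_n\}$ for all large $n$.*

(b) *If $\delta\le\delta_c$, then for some rule $T_n$ does not converge in law to $N(0,1)$.*

(c) *For the deterministic rule $\lambda_j\equiv a$, we have $\Delta_n(\lambda)\ge c\eta_n-C\varepsilon_n$ for all large $n$.*

The two theorems immediately give the critical delay.

**Corollary 2.1.** *Under the assumptions of Theorem 2.2, $T_n$ converges in law to $N(0,1)$ for every sequence satisfying* (A1), (A2) *and every rule if and only if $\delta>\delta_c$.*

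The lower bounds for $\eta_n$ and $\chi_n$ use specially constructed sequences. The logarithmic term appears for every sequence.

**Theorem 2.3.** *Under* (A1)–(A4), *uniformly in $y$,*
$$\sup_\lambda P(T_n\le y)=\Phi(y)+c_*\varphi(y)\varepsilon_n\log n+O\big(\varepsilon_n(\log n)^{2/3}+\eta_n+\chi_n\big).$$
*The same holds for the infimum with $-c_*$ in place of $c_*$. In particular, $\Delta_n/(\varepsilon_n\log n)\to c_*/\sqrt{2\pi}$ if $\beta\ge\tau/(3\tau-4)$ and $\delta\ge1/\tau$.*

*Remark 2.1.* Take $\Lambda=\{a\}$ and $\delta=1/2$. For $b_j=aj^{-\beta}$, Theorem 2.1 replaces the bound in [9, Corollary 2.1] by $C(\varepsilon_n+\eta_n)$, which is $O(n^{-2/7})$ at $\beta=3/7$. For the kernels of Theorem 2.2, part (c) shows that this bound cannot be improved when $\beta<\tau/(3\tau-4)$. We make no optimality claim for normalization by the exact variance.

*Remark 2.2.* The second estimator in [9], with weights $b_j^{-1}$, has no such extension. This is so even for independent data, and even if the centred sum is divided by $\sigma(\sum b_j^{-1})^{1/2}$. Let $a<A$ and use $\lambda_j=a$ up to time $n/2+d_n$. Afterwards use $a$ or $A$ according to the sign of the centred sum at time $\lfloor n/2\rfloor$. By Lindeberg's theorem the limit is $(Z_1+\sqrt VZ_2)/\sqrt{1+V}$, where $Z_1,Z_2$ are independent standard normal variables and $V$ takes two distinct values according to the sign of $Z_1$. This limit has nonzero mean.

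## 3. Proofs of main results

Put
$$y_j(\lambda,t)=\sigma^{-1}(\lambda h_j)^{-1/2}\Big\{K\Big(\frac{x-t}{\lambda h_j}\Big)-EK\Big(\frac{x-X_0}{\lambda h_j}\Big)\Big\},$$
$Y_j=y_j(\lambda_j,X_j)$ and $S_k=\sum_{j=1}^kY_j$, so that $T_n=S_n/\sqrt n$. Fix $\theta$ with $\max\{5/6,1/(\beta\tau)\}<\theta<1$, and set
$$s_k=h_k^{-1/2},\quad M_k=\lceil h_k^{-\theta}\rceil,\quad m_k=\min\{\lfloor d_k/2\rfloor,M_k\},\quad \Gamma_k=\Gamma(d_k,h_k)+1/k.$$
Since $M_k^{-\tau}\le1/k$, we have $\Gamma(m_k,h_k)\le C\Gamma_k$.

Given $n$, $z\in\mathbb R$ and $1\le\ell\le1/\varepsilon_n$, define
$$w_k^2=n-k+\ell^2s_n^2,\quad u_k(y)=\Phi\Big(\frac{z-y}{w_k}\Big),\quad \Delta_n^*=\max_{n/4\le t\le n}\Delta_t,\quad p_k=\frac{w_k}{\sqrt n}+\Delta_n^*.$$
Constants do not depend on $z$ or $\ell$, and $\kappa>0$ is a sufficiently small fixed number. When $k$ is fixed, we drop it from $h,s,M,m,w,p$. Note that $s\le w$.

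The first lemma bounds how well a visit near $x$ can be predicted. It is the source of the function $\Gamma$.

**Lemma 3.1.** *Let $|g|\le1$ vanish outside $[x-C_1h,x+C_1h]$, with $C_1$ fixed. For small $h$ and $2\le m\le2h^{-\theta}$,*
$$E\big|E(g(X_m)\mid\mathcal F_0)-Eg(X_m)\big|\le C\,\Gamma(m,h).$$

**Lemma 3.2.** *There is $k_0$ such that the following holds for $k_0\le k\le n$. Let $U_k=u_k^{(i)}$ with $i\in\{0,3\}$, and let $G$ be $\mathcal F_{k-2M}$-measurable with $|G|\le1$. Then*
$$E\,G\{U_k(S_k)-U_{k-1}(S_{k-1})\}=Q_{1k}+Q_{2k}+Q_{3k}+O(w^{-i}e_k),$$
*where*
$$\begin{aligned}Q_{1k}&=E\,GU_k'(S_{k-m})Y_k,\\ Q_{2k}&=E\,GU_k''(S_{k-2m})(S_{k-1}-S_{k-m})Y_k,\\ Q_{3k}&=\tfrac{\rho}{6}E\,Gb_k^{-1/2}U_k'''(S_k),\\ e_k&=(s/w)^2\Gamma_k+hw^{-2}+p(s^2w^{-4}+k^{-\kappa}sw^{-3}).\end{aligned}$$
*With $\bar e_k=e_k+s\Gamma_k/w+\eta_kw^{-2}(p+k^{-\kappa})$, we have*
$$|Q_{1k}|\le Cw^{-i-1}s\Gamma_k,\qquad |Q_{2k}|\le Cw^{-i}(\bar e_k-s\Gamma_k/w),\qquad |Q_{3k}|\le Cw^{-i-3}sp.$$
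*For every bounded $\mathcal F_{k-m}$-measurable $G'$,*
$$|EG'Y_k|\le C\|G'\|_\infty s\Gamma_k.\tag{3.1}$$
*If $\delta\tau>2\beta$, $i=0$, $G=1$ and the rule is deterministic, then*
$$Q_{2k}=Eu_k''(S_{k-2m})\sum_{k-m<j<k}EY_jY_k+O(\eta_kk^{-\kappa}w^{-2}).\tag{3.2}$$

**Lemma 3.3.** *For large $n$ and $1\le\ell\le\log n$,*
$$\sup_\lambda Eu_n(S_n)-u_0(0)=c_*\varphi(z/\sqrt n)\varepsilon_n\log n+O(r_n(\ell)),$$
*where $r_n(\ell)=\ell^2\varepsilon_n+\eta_n+\chi_n+\Delta_n^*(\ell^{-1}+\eta_n\log n)$. The same holds for the infimum with $-c_*$.*

**The examples.** Take $x=0$ and $f=\frac12 1_{[-1,1]}$. For $r\ge r_0\ge1$, let $q_r,\pi_r\in(0,1]$ and positive integers $L_r,D_r$ be given, with $D_r$ strictly increasing. Put $\mu_r=q_rL_r\pi_r$ and suppose that
$$\sum_{r\ge r_0}2^r\mu_r\le\tfrac12,\qquad q_r(L_r-1)\pi_r^2=O(4^{-r}).\tag{3.3}$$
All random choices in the following construction are independent.

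1. For each $t\in\mathbb Z$ and $r\ge r_0$, a *burst* of level $r$ starts at $t$ with probability $q_r$. It selects each of the times $t,\dots,t+L_r-1$ with probability $\pi_r$. Let $V_j$ be the highest level that selects $j$, and $V_j=0$ if there is none.
2. Let $\xi_j$ be fair signs. Put $W_j=r$ if $V_j=r\ge r_0$ and $\xi_{j-D_r}=1$. Otherwise put $W_j=0$.
3. For $r\ge r_0$, let $g_r$ be the uniform density on $\mathcal A_r=\{2^{-r-1}<|y|\le2^{-r}\}$. Define $g_0$ by $\sum_rP(W_0=r)g_r=f$, where the sum includes $r=0$. By (3.3), $g_0$ is a symmetric density bounded by $1$.
4. Draw a variable with density $g_{W_j}$, and let $X_j$ be its absolute value multiplied by $\xi_j$.

Thus the sign of an old observation decides whether a rare visit near $0$ takes place.

**Lemma 3.4.** *This sequence is stationary with density $f$, satisfies* (A2), *and for $i\ge1$,*
$$\alpha(i)\le\sum_{L_r>i}q_rL_r+\Big(\sum_{D_r\ge i}\mu_r\Big)^{1/2}\Big(\sum_{D_r\ge i}q_rD_r\Big)^{1/2}.$$

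*Proof of Theorems 2.1 and 2.3.* Write $v=\ell s_n$. For all $t,z'$,
$$\Phi\Big(\frac{z'-\ell v-t}{v}\Big)-Ce^{-\ell-|z'-t|/v}\le1\{t\le z'\}\le\Phi\Big(\frac{z'+\ell v-t}{v}\Big)+Ce^{-\ell-|z'-t|/v}.$$
Integration by parts gives $Ee^{-|z'-S_n|/v}\le C(\ell\varepsilon_n+\Delta_n)$. For $z'=y\sqrt n$ and $z=z'\pm\ell v$, we have $u_0(0)=\Phi(y)+O(\ell^2\varepsilon_n)$ and $\varphi(z/\sqrt n)=\varphi(y)+O(\ell^2\varepsilon_n)$. Hence Lemma 3.3 yields
$$\sup_\lambda P(T_n\le y)-\Phi(y)=c_*\varphi(y)\varepsilon_n\log n+O(r_n(\ell)),\tag{3.4}$$
and the corresponding statement for the infimum.

Let $R_n$ be the expression in braces in Theorem 2.1, and let $B_n=\max_{j\le n}\Delta_j/R_j$. Since $R_j\le CR_n$ for $n/4\le j\le n$, we have $\Delta_n^*\le CB_nR_n$. Taking $\ell$ to be a large constant in (3.4) gives $\Delta_n/R_n\le C+B_n/2$ for all large $n$. So $B_n$ is bounded, which is Theorem 2.1. Now (3.4) with $\ell=(\log n)^{1/3}$ gives Theorem 2.3. □

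*Proof of Theorem 2.2.* By translation we may take $x=0$. Take $\ell=1/\varepsilon_n$, so that $w_k^2=2n-k$ and $p_k\le C$. The function $u_n$ is monotone with values in $[0,1]$, and $u_0(0)=Eu_n(\sqrt nZ)$ for a standard normal $Z$. Therefore Lemma 3.2, with $i=0$ and $G=1$, gives
$$\Delta_n(\lambda)\ge|Eu_n(S_n)-u_0(0)|\ge\Big|\sum_{k=k_0}^n(Q_{1k}+Q_{2k})\Big|-C(\varepsilon_n+h_n+\varepsilon_n\chi_n).\tag{3.5}$$
Any fixed number of initial terms contributes $O(n^{-1/2})$ and can be ignored.

Choose $\zeta\in(0,1)$ such that, for $|t|\le\zeta$,
$$K(t/a)\ge K(0)/2,\qquad a^{-1/2}K(t/a)-A^{-1/2}K(t/A)\ge c.$$
Let $r(k)$ be the least integer $r$ with $2^{-r}\le\zeta h_k$.

*Step 1. We prove (c).* Take $L_r=D_r=\lceil2^{2r/\tau}\rceil$, $\pi_r=1$ and $q_r=N4^{-r}/L_r$. The constant $N$ is chosen below, and $r_0$ is large. Then (3.3) holds, and Lemma 3.4 gives $\alpha(i)\le CNi^{-\tau}$. The constant rule is allowed for every delay, so we may use the preceding results with $\delta=1/2$. Then $\Delta_n\to0$ and $\sum|Q_{1k}|\le C\varepsilon_n$.

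Let $r=r(k)$ and $k-m<j<k$. Since $K\ge0$,
$$EY_jY_k\ge cs^2P(W_j=W_k=r)-Ch.$$
For $k-j\le L_r/2$, a single burst covers both times with probability at least $cq_rL_r$. Independently, with probability at least $c$, no higher level selects either time and both relevant signs equal $1$. Thus $P(W_j=W_k=r)\ge cNh^2$ for these lags.

For lags greater than $Bh^{-2/\tau}$, with $B$ large, we use $|EY_jY_k|\le Cs^2\alpha(k-j)$ instead. For large $k$ this gives
$$\sum_{k-m<j<k}EY_jY_k\ge\eta_k(cN-CB-CNB^{1-\tau}),$$
where $c,C$ do not depend on $B,N$. Choose first $B$ and then $N$ so that the bracket is at least $1$.

Take $z=\sqrt{2n}$. Comparison with a normal variable gives
$$Eu_k''(S_{k-2m})=\frac{\varphi'(z/\sqrt{2n-2m})}{2n-2m}+O\Big(\frac{\Delta_{k-2m}}n\Big)\le-\frac cn$$
for all large $k\le n$. By (3.2), $Q_{2k}\le-c\eta_k/n$. Since $h_n=o(\eta_n)$, (3.5) proves (c).

*Step 2. We construct a sequence attaining $\Gamma$.* Suppose that $\delta\ge\delta_c$ and $\chi_n/\varepsilon_n\to\infty$. Then $\delta<1/\tau$ and $\Gamma_k\asymp\Gamma(d_k,h_k)$.

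For level $r$, write
$$h=2^{-r},\quad d=2^{r\delta/\beta},\quad \nu=d^{-\tau-1/2},\quad \gamma=(\nu^\tau h^{\tau+1})^{2/(3\tau+2)},$$
and put $D_r=\lceil d\rceil$. Which of $d^{-\tau},\gamma,\nu$ equals $\Gamma(d,h)$ does not depend on $r$. Use the first applicable row of the following table.

| $\Gamma(d,h)$ | $q_r$ | $L_r$ | $\pi_r$ |
|---|---|---|---|
| $d^{-\tau}$ | $d^{-\tau-1}$ | $\lceil d\rceil$ | $1$ |
| $\gamma$ | $(\gamma/h)^{2+2/\tau}$ | $\lceil(h/\gamma)^{2/\tau}\rceil$ | $h^2/\gamma$ |
| $\nu$ | $\nu$ | $1$ | $1$ |

The first row applies exactly when $d^{-\tau}\le h^2$. Otherwise $\gamma>h^2$, so $\pi_r\le1$. Since $\delta\ge\delta_c$, we have $\Gamma(d,h)/h\le h^{(1-\beta)/(2\beta)}$. Direct substitution now gives (3.3) for large $r_0$, together with
$$\mu_r\asymp\Gamma(d,h),\qquad \mu_rq_rD_r\asymp D_r^{-2\tau}.$$
In the first two rows $L_r$ grows geometrically and $q_rL_r\asymp L_r^{-\tau}$. In all rows, $\mu_r$ and $q_rD_r\asymp d^{-2\tau}/\Gamma(d,h)\le d^{1/2-\tau}$ are comparable to decreasing geometric sequences. Each nonempty sum in Lemma 3.4 is therefore comparable to its first term, and $\alpha(i)=O(i^{-\tau})$.

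*Step 3. We choose the rule.* Return to the notation $h=h_k$, and let $r=r(k)$. Then $d_k\le D_r\le Cd_k$. For large $k$ put
$$\lambda_k=a\ \text{ if }X_{k-D_r}>0,\qquad\lambda_k=A\ \text{ otherwise},$$
and put $\lambda_k=a$ for the remaining $k$.

Let $\psi=y_k(a,\cdot)-y_k(A,\cdot)$. Given $V_k\ne r$, the variable $X_k$ is independent of $\xi_{k-D_r}$. Hence
$$EY_k=\tfrac12E\,\xi_{k-D_r}\psi(X_k)=\tfrac14P(V_k=r)\int\psi\,(g_r-g_0)\ge cs\Gamma_k.\tag{3.6}$$
Here we used $\psi\ge cs$ on $\mathcal A_r$, $\int|\psi|g_0\le Csh$, and $P(V_k=r)\ge c\mu_r$.

Take $z=0$ and $m'=\lceil k^{1/6}\rceil$, so that $D_r=o(m')$. Since $Y_k$ is a function of $(X_{k-D_r},X_k)$, mixing gives
$$E\,u_k'(S_{k-m'})Y_k=Eu_k'(S_{k-m'})\,EY_k+O\big(s/(k\sqrt n)\big).$$
These errors sum to $O(\varepsilon_n)$.

Put $G'=u_k'(S_{k-m})-u_k'(S_{k-m'})$, so that $|G'|\le Cn^{-1}|S_{k-m}-S_{k-m'}|$. We bound $EG'Y_k$ in two cases.

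- If $\beta<1/2$, then (3.1) gives $|EG'Y_k|\le Cm's^2\Gamma_k/n$. This is $o(s\Gamma_k/\sqrt n)$ as $k\to\infty$, uniformly in $n\ge k$.
- If $\beta\ge1/2$, then (A2) gives $E|Y_jY_k|\le Ch$ for $k-m'<j<k$. So $|EG'Y_k|\le Cm'h/n$, and these terms sum to $O(n^{1/6-\beta})=O(\varepsilon_n)$.

Suppose that $\Delta_n(\lambda)\to0$ for this rule. Then $P(|S_t|\le\sqrt t)\ge1/2$ for large $t$. Since $u_k'<0$, it follows that $Eu_k'(S_{k-m'})\le-c/\sqrt n$ for large $k$. With (3.6), this gives $\sum Q_{1k}\le-c\chi_n+C\varepsilon_n$. Lemma 3.2 also gives $\sum|Q_{2k}|\le C(\eta_n+\varepsilon_n+\varepsilon_n\chi_n)$. By (3.5),
$$\Delta_n(\lambda)\ge c\chi_n-C(\varepsilon_n+\eta_n)\quad\text{for all large }n.\tag{3.7}$$

*Step 4. We prove (a) and (b).* If $\delta=\delta_c$, then $\chi_n\asymp1$, and (3.7) contradicts $\Delta_n(\lambda)\to0$. The same rule is allowed for every smaller $\delta$. This proves (b).

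If $\delta>\delta_c$, then $\Delta_n\to0$ by Theorem 2.1, so (3.7) is available whenever $\chi_n/\varepsilon_n\to\infty$. Each of $\varepsilon_n,\eta_n,\chi_n$ is comparable to a power of $n$, so there are three cases.

- If $\eta_n+\chi_n=O(\varepsilon_n)$, apply Theorem 2.3 to independent uniform variables. Here $c_*>0$, because $K\ge0$ and $a<A$.
- If $\varepsilon_n=o(\eta_n)$ and $\chi_n=O(\eta_n)$, apply (c).
- If $\varepsilon_n+\eta_n=o(\chi_n)$, apply (3.7).

This proves (a). □

## 4. Appendix

**Lemma 4.1** ([2]). *Let $\xi,\xi'$ be bounded random vectors in a Euclidean space, measurable with respect to $\mathcal F_t$ and $\sigma(X_j,\,j\ge t+m)$ respectively. Then*
$$|E\langle\xi,\xi'\rangle-\langle E\xi,E\xi'\rangle|\le C\alpha(m)\,\big\||\xi|\big\|_\infty\big\||\xi'|\big\|_\infty,$$
*where $C$ is an absolute constant, independent of the dimension.*

This follows from the usual scalar covariance inequality and Grothendieck's inequality.

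*Proof of Lemma 3.1.* Denote the left side by $\gamma(m)$. It is nonincreasing in $m$ by stationarity, and $\gamma(m)\le C\alpha(m)\le Cm^{-\tau}$. It remains to prove the other bound in the definition of $\Gamma$. Put $\nu=m^{-\tau-1/2}$.

Call $j$ a *hit* if $|X_j-x|\le C_1h$. By (A1) and (A2), a given time is a hit with probability $O(h)$, and two given distinct times are both hits with probability $O(h^2)$. Let $H$ count the hits in $(m/2,m]$. For $j$ in this interval put
$$\xi'_j=g(X_j)1\{H\le T\},\qquad \xi_j=\operatorname{sgn}\{E(\xi_j'\mid\mathcal F_0)-E\xi_j'\}.$$
These vectors have lengths at most $\sqrt T$ and $\sqrt m$. Summing $\gamma(m)\le\gamma(j)$ over $j$ and applying Lemma 4.1, we get
$$\gamma(m)\le C\nu\sqrt T+Cm^{-1}E\,H1\{H>T\}.\tag{4.1}$$

To bound the tail of $H$, fix an integer $R$ such that $(mh)^R\le C\nu$. This is possible since $m\le2h^{-\theta}$. Cut the interval into consecutive blocks of length $L$, the last possibly shorter. If $H>t\ge4R$, then either some block has more than $t/(2R)$ hits, or at least $2R$ blocks have a hit.

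Counting pairs of hits within blocks bounds the probability of the first event by $CmLh^2/t^2$. The second event requires $L<m$, and requires hits in $R$ blocks of the same parity. For one parity, consider the indicators that the blocks have a hit. Separating these binary variables one at a time shows that their joint law is within $C(m/L)\alpha(L)$ of the product law in total variation. Under the product law the event has probability at most $(Cmh)^R$. Thus
$$P(H>t)\le Cm(Lh^2t^{-2}+L^{-\tau-1})+C\nu.$$

Choose $L=\lceil(t/h)^{2/(\tau+2)}\rceil$ and put $\vartheta=(2\tau+2)/(\tau+2)>1$. Then $P(H>t)\le Cm(h/t)^\vartheta+C\nu$. Since $H\le m$, integration and (4.1) give
$$\gamma(m)\le C(\nu\sqrt T+h^\vartheta T^{1-\vartheta}),\qquad T\ge4R.$$
With $T=4R+(h^\vartheta/\nu)^{2/(2\vartheta-1)}$, the right side is at most $C\{\nu+(\nu^\tau h^{\tau+1})^{2/(3\tau+2)}\}$. □

We next prepare the proof of Lemma 3.2. Fix a large integer $R$, and take $k_0$ so large that $RM\le k/2$ and $m\ge2$ for $k\ge k_0$. For fixed $k$, define hits as above with $h=h_k$ and $C_1$ large. Put
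$$J_j=1\{j\text{ is a hit}\}+h,\qquad H=\sum_{k-2M<j<k}J_j,\qquad\bar H=\sum_{k-RM<j<k}J_j.$$
Then $|Y_j|\le CsJ_j$ for $k/2\le j\le k$. Let $\Psi$ be the maximum of $e^{-|z-y|/w}$ over the convex hull of $S_{k-2M},\dots,S_k$. For $B\ge1$ and $k/2\le t\le k$,
$$Ee^{-|z-S_t|/(Bw)}\le CBp.\tag{4.2}$$
For $k<n/2$ this holds because $p\ge c$. For $k\ge n/2$ it follows by comparison with $N(0,t)$, since the test function has total variation $2$.

**Lemma 4.2.** (a) *$EJ_k\bar H^r\le Chk^{-\kappa}$ for $r=1,2,3$, and $E\bar H^2\le C$.*

(b) *If $0\le\Xi\le CM^2$ is a function of $(J_j)_{k-2M<j\le k}$, then*
$$E\,\Xi\Psi\le Cp\,E\,\Xi(1+s\bar H/w)+Ch^2.$$

*Proof.* (a) For indices in $(k-RM,k]$, let
$$a_r=\max_t\sum_{j_1<\dots<j_{r-1}<t}EJ_{j_1}\cdots J_{j_{r-1}}J_t.$$
Then $a_1\le Ch$. For $2\le r\le4$, split each product at its largest gap $g$. Its expectation is at most $Ch^2$. It is also at most the product of the expectations of the two parts plus $Cg^{-\tau}$. For fixed $t$ there are $O(g^{r-2})$ tuples with largest gap $g$, so
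$$a_r\le C\sum_gg^{r-2}\min(h^2,g^{-\tau})+RM\sum_{l=1}^{r-1}a_la_{r-l}.$$
Consequently $a_r\le Ch(h^{1-6/\tau}+Mh)\le Chk^{-\kappa}$ for $r=2,3,4$, because $\tau>6$. Since $J_j^2\le2J_j$, the first assertion follows. Also $E\bar H^2\le C(Mh+M^2h^2)\le C$.

(b) Consider the blocks $(k-(r+1)M,\,k-rM]$ for $2\le r\le R-1$. Using alternate blocks, the probability that they all contain a hit is at most
$$(CMh)^{\lfloor R/2\rfloor-1}+R\alpha(M)\le CM^{-\tau},$$
provided $R$ is large enough.

Suppose that block $r$ has no hit. Put $t=k-(r+1)M$ and
$$B=\Big\lceil C\Big(1+\frac sw\sum_{k-rM<j<k}J_j\Big)\Big\rceil.$$
Then $|S_j-S_t|\le Bw$ for $k-2M\le j\le k$. Since $\min(1,e^{B-y})\le e^{1-y/B}$ for $y\ge0$, we get $\Psi\le e^{1-|z-S_t|/(Bw)}$.

The pair $(\Xi,B)$ depends only on observations after time $t+M$, and $B$ takes $O(M)$ values. For each value, apply the covariance inequality and (4.2). Summing over the values and over $r$ gives
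$$E\,\Xi\Psi\le Cp\,E\,\Xi(1+s\bar H/w)+CM^{3-\tau}.$$
Finally $M^{3-\tau}\le h^2$, since $\theta>5/6$ and $\tau>6$. □

*Proof of Lemma 3.2.* *Step 1. We separate the bandwidth from the observation.* By (A3),
$$\lambda^{-1/2}K(t/\lambda)=\sum_lc_l\,\phi_l(\lambda)K_l(t),\qquad\lambda\in\Lambda,$$
where $\sum|c_l|<\infty$, $|\phi_l|,|K_l|\le1$, and the $K_l$ have a common bounded support. This is clear for finite $\Lambda$. Otherwise use the cosine series in $\lambda$ on $[a,A]$, whose coefficients are $O(l^{-2})$ uniformly in $t$.

Insert this expansion into $Y_k^r$, $r\le3$. Each product of centred kernels is a constant plus a bounded function vanishing off the hits, and $\lambda_k$ is $\mathcal F_{k-m}$-measurable. Lemma 3.1 therefore gives, for bounded $\mathcal F_{k-m}$-measurable $G'$,
$$|E\,G'\{Y_k^r-\mu^{(r)}(\lambda_k)\}|\le C\|G'\|_\infty s^r\Gamma_k,\tag{4.3}$$
where $\mu^{(r)}(\lambda)=Ey_k(\lambda,X_0)^r$. By (A1),
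$$\mu^{(1)}=0,\qquad\mu^{(2)}=1+O(h),\qquad\mu^{(3)}(\lambda)=\rho(\lambda h)^{-1/2}+O(sh).$$
This proves (3.1) and the bound for $Q_{1k}$.

Since $j-d_j$ is nondecreasing, every $\lambda_j$ with $j\le k$ is $\mathcal F_{k-2m}$-measurable. For $k-m<j<k$ and bounded $\mathcal F_{k-2m}$-measurable $G'$, the same expansion and the covariance inequality give
$$|E\,G'\{Y_jY_k-c_{jk}(\lambda_j,\lambda_k)\}|\le C\|G'\|_\infty s^2m^{-\tau}.\tag{4.4}$$
Here $c_{jk}(\lambda,\lambda')=E\,y_j(\lambda,X_j)y_k(\lambda',X_k)$, and $|c_{jk}|\le Cs^2\min\{h^2,(k-j)^{-\tau}\}$.

*Step 2. We expand the increment.* For $1\le l\le8$ we have $|u_k^{(l)}(y)|\le Cw^{-l}e^{-|z-y|/w}$. The same bound holds if the variance $w^2$ in $u_k$ is increased by a bounded factor. By the heat equation,
$$U_{k-1}(y)-U_k(y)=\tfrac12U_k''(y)+O(w^{-i-4}e^{-|z-y|/w}).$$
Expand $U_k(S_{k-1}+Y_k)$ to third order, and then move the arguments of the derivatives by Taylor's formula. This gives
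$$\begin{aligned}U_k(S_k)-U_{k-1}(S_{k-1})={}&U_k'(S_{k-m})Y_k+U_k''(S_{k-2m})(S_{k-1}-S_{k-m})Y_k\\&+\tfrac\rho6b_k^{-1/2}U_k'''(S_k)+\tfrac12U_k''(S_{k-m})(Y_k^2-1)\\&+\tfrac16U_k'''(S_{k-m})(Y_k^3-\rho b_k^{-1/2})+\mathcal R.\end{aligned}$$
Differences among $S_{k-2m},\dots,S_{k-1}$ are at most $CsH$. Also $|Y_k|^l\le Cs^lJ_k$, $1\le s^2J_k$ and $s\le w$. Hence
$$|\mathcal R|\le Cw^{-i}\Psi J_k\{(s/w)^4+(s/w)^3(H+H^2)\}.$$
Lemma 4.2 gives $E|\mathcal R|\le Cw^{-i}e_k$. By (4.3), the fourth and fifth terms, multiplied by $G$, also have expectation $O(w^{-i}e_k)$. This proves the expansion. The bound for $Q_{3k}$ follows from (4.2).

*Step 3. We bound $Q_{2k}$.* If $\delta\tau\le2\beta$, then $m\le Ch^{-2/\tau}$. Lemma 4.2 with $\Xi=J_k\sum_{k-m<j<k}J_j$ gives
$$|Q_{2k}|\le Cw^{-i}(s/w)^2\{p(mh^2+hk^{-\kappa}s/w)+h^2\}\le Cw^{-i}(p\eta_kw^{-2}+e_k).$$
If $\delta\tau>2\beta$, then $s^2m^{1-\tau}\le C\eta_kk^{-\kappa}$ and $\sum_j\sup|c_{jk}|\le C\eta_k$. Summing (4.4) over $j$ and using (4.2) gives
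$$|Q_{2k}|\le Cw^{-i-2}\eta_k(p+k^{-\kappa}).$$
For a deterministic rule, the same summation gives (3.2). □

*Proof of Lemma 3.3.* *Step 1. We sum the errors.* For $k\le n/2$ we have $w_k\asymp\sqrt n$ and $p_k\le C$. Both $s_k\Gamma_k$ and $\eta_k$ are comparable to powers of $k$ with exponent greater than $-1$. For $k>n/2$ we use
$$\sum w_k^{-1}\le C\sqrt n,\qquad\sum w_k^{-2}\le C\log n,\qquad\sum w_k^{-l}\le C(\ell s_n)^{2-l}\quad(l=3,4).$$
These facts give $\sum_k\bar e_k\le Cr_n(\ell)$ and, for $i=0$, $\sum_{k\le n/2}|Q_{3k}|\le C\varepsilon_n$. By Lemma 3.2,
$$Eu_n(S_n)-u_0(0)=\frac\rho6\sum_{n/2<k\le n}s_kE\lambda_k^{-1/2}u_k'''(S_k)+O(r_n(\ell)).\tag{4.5}$$

*Step 2. We replace $u_k'''(S_k)$ by $u_t'''(S_t)$, where $t=k-d_k\ge n/4$.* Let $t'$ be the last $j\in[t,k]$ with $j-2M_j\le t$. In the notation of Lemma 4.2 at time $t'$, Taylor's formula and $M\le Cs^2$ give
$$|u_{t'}'''(S_{t'})-u_t'''(S_t)|\le C\Psi s(1+H)w_{t'}^{-4}.$$
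By that lemma and $w_{t'}\ge w_k$, the expectation of this quantity multiplied by $s_k$ is at most $Cs_k^2w_k^{-4}(p_k+h_k^2)\le Ce_k$.

For $t'<j\le k$, the variable $G=(a/\lambda_k)^{1/2}$ is $\mathcal F_{j-2M_j}$-measurable. Lemma 3.2 with $i=3$ bounds the expected $j$th increment by $Cw_j^{-3}(\bar e_j+s_jp_jw_j^{-3})$. Each $j$ occurs for at most $n-j+1\le w_j^2$ values of $k$. The total contribution to (4.5) is thus at most
$$C\sum_{n/4<j\le n}\frac{s_n}{w_j}(\bar e_j+s_jp_jw_j^{-3})\le C\sum_j\bar e_j.$$
With $v_k=w_{k-d_k}$ and $g(\lambda,y)=-\rho\lambda^{-1/2}\varphi''(y)$, we obtain
$$Eu_n(S_n)-u_0(0)=\sum_{n/2<k\le n}\frac{s_k}{6v_k^3}\,Eg\Big(\lambda_k,\frac{z-S_{k-d_k}}{v_k}\Big)+O(r_n(\ell)).\tag{4.6}$$

*Step 3. We optimize the rule.* Put $g^+(y)=\max_{\lambda\in\Lambda}g(\lambda,y)$. Every rule satisfies $g\le g^+$ in (4.6). Equality holds in all terms for the rule that recursively chooses a maximizing $\lambda_k\in\{a,A\}$. This rule is allowed because it uses only $S_{k-d_k}$.

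The positive and negative parts of $\varphi''$ each have integral $2\varphi(1)$, so
$$\int g^+=2\varphi(1)|\rho|(a^{-1/2}-A^{-1/2}).$$
The function $g^+$ has bounded variation and Gaussian decay, and $n-(k-d_k)\le v_k^2$. Comparison with a normal variable therefore gives, for every rule,
$$Eg^+\Big(\frac{z-S_{k-d_k}}{v_k}\Big)=\frac{v_k}{\sqrt n}\,\varphi\Big(\frac z{\sqrt n}\Big)\int g^++O\Big(\frac{v_k^2}n+\Delta_n^*\Big).$$
These errors contribute $O(\varepsilon_n+\Delta_n^*/\ell)$ to (4.6). Finally, $s_k=s_n(1+O(v_k^2/n))$ and
$$\sum_{n/2<k\le n}v_k^{-2}=\log\frac n{d_n+\ell^2s_n^2}+O(1)=(1-\max\{\beta,\delta\})\log n+O(1+\log\ell).$$
This proves the formula for the supremum. For the infimum, use $\min_\lambda g(\lambda,y)$, whose integral is $-\int g^+$. □

*Proof of Lemma 3.4.* Stationarity is clear. Since $\xi_j$ is independent of $W_j$ and each $g_r$ is symmetric, the marginal density is $f$.

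For $i\ge1$, the density of $(X_0,X_i)$ is at most
$$4\sum_{r,r'}P(W_0=r,W_i=r')g_r(y)g_{r'}(y').$$
The terms with $r=0$ or $r'=0$ have a bounded sum, since $g_0\le1$. For $r,r'\ge r_0$, the two times are selected either by different bursts or by the same burst. Hence
$$P(W_0=r,W_i=r')\le\mu_r\mu_{r'}+1\{r=r'\}q_r(L_r-1)\pi_r^2\le C2^{-r-r'}.$$
Since $g_r=2^r1_{\mathcal A_r}$ and the sets $\mathcal A_r$ are disjoint, (A2) follows.

For the mixing bound, define $V_j',X_j'$ for $j\ge i$ in the same way as $V_j,X_j$, but ignore bursts that start at times $\le0$. The sequences $(X_j)_{j\ge i}$ and $(X_j')_{j\ge i}$ differ with probability at most $\sum_{L_r>i}q_rL_r$.

The indicator of an event $B$ determined by $(X_j')_{j\ge i}$ has the form $F_\omega(\xi^-)$. Here $\xi^-=(\xi_t)_{t\le0}$, and $\omega$ collects the bursts starting at positive times, with the signs and draws at positive times. It is independent of $\mathcal F_0$. For fixed $\omega$, the function $F_\omega$ depends only on the signs indexed by
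$$\mathcal N(\omega)=\{j-D_{V_j'}:\ j\ge i,\ V_j'\ne0\}\cap(-\infty,0].$$
A given $t$ belongs to $\mathcal N$ only if some level $r$ with $D_r\ge i$ selects $t+D_r$. Also, $\mathcal N$ is nonempty only if a burst of such a level starts in $[1,D_r]$. Thus
$$\sup_tP(t\in\mathcal N)\le\sum_{D_r\ge i}\mu_r,\qquad P(\mathcal N\ne\emptyset)\le\sum_{D_r\ge i}q_rD_r.$$

The Walsh coefficient $\widehat F_\omega(S)$ vanishes unless $S\subset\mathcal N(\omega)$. For $S\ne\emptyset$, the Cauchy-Schwarz inequality gives
$$\big(E_\omega\widehat F_\omega(S)\big)^2\le\sup_tP(t\in\mathcal N)\;E_\omega\widehat F_\omega(S)^2.$$
Summing over $S\neq\emptyset$ and using Parseval's identity, we obtain
$$\operatorname{Var}P(B\mid\mathcal F_0)\le\sup_tP(t\in\mathcal N)\,P(\mathcal N\ne\emptyset).$$
The covariance of $1_B$ with the indicator of any event in $\mathcal F_0$ is at most the square root of this bound in absolute value. Adding the probability that the two sequences differ proves the lemma. □
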